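\documentclass[10pt,aps,pra]{revtex4-2}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\trace}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hN}{\hat N}
\newcommand{\bnu}{\bar\nu}
\newcommand{\trho}{\tilde\rho}
\newcommand{\inR}{\mathsf{R}}
\newcommand{\inL}{\mathsf{L}}
\newcommand{\inH}{\mathsf{H}}
\newcommand{\Disp}{\mathsf{D}}
\newcommand{\opC}{\mathbb{C}_{\mathrm{Cl}}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle\!\langle #1,#2\rangle\!\rangle}
\newcommand{\pl}{\,\Vert\,}

\begin{document}
\title{The State-Masking Region of Phase-Insensitive Bosonic Gaussian Channels}
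\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study classical communication over a single-mode phase-insensitive bosonic Gaussian channel whose output is displaced by classical, circularly symmetric Gaussian interference. The encoder knows a Gaussian component of the interference in advance, and must mask all of the interference from the decoder. We determine the rate-leakage region under a mean photon-number constraint. The formula is single-letter, although inputs may be entangled across channel uses and the decoder is arbitrary. Unlike in the classical Gaussian problem, a message masks less well than noise of the same power. The converse rests on a sharp strengthening of the chain rule for relative entropy with thermal reference states, valid for any finite number of modes.
\end{abstract}

\maketitle

\section{Introduction}
A transmitter that knows the state of its channel may be obliged to keep that state from the receiver, for instance when the state is the signal of another user. Merhav and Shamai \cite{MerhavShamai} formalized this requirement as \emph{state masking}, and determined the tradeoff between the transmission rate and the rate at which the state leaks. Their central example is the Gaussian channel with additive interference. There, the optimal transmitter spends part of its power on canceling the interference, and the rest on Costa's dirty paper code \cite{Costa}. The codeword does two jobs at no extra cost. It carries as much information as if there were no interference, and it hides the remaining interference as well as noise would.

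Pereg, Deppe, and Boche brought masking to quantum channels, first for quantum information \cite{PDB1} and then for classical messages \cite{PDB2}. For classical messages they gave a regularized formula, and a single-letter one when both the channel output and the channel side information (CSI) are classical. A masking guarantee, however, has to hold against a receiver who keeps the quantum output and measures it as he pleases. The basic case is the optical counterpart of the example of Merhav and Shamai, the bosonic channel with additive interference. For this channel, Pereg \cite{PeregDPC} gave a lower bound on the capacity without masking.

In this paper we determine the masking region of every single-mode phase-insensitive bosonic Gaussian channel with classical, circularly symmetric Gaussian interference. This covers pure loss, thermal loss, amplification, and additive noise. The encoder may know all of the interference or only a Gaussian component of it. The region has the form of the classical one, except for an explicit penalty $\Delta$ that is both subtracted from the rate and added to the leakage. As a result, the transmitter has a third use for its power, which is to send thermal noise. We derive two consequences. Unless the interference can be canceled completely, the least possible leakage is compatible only with rate zero. On the pure-loss channel with fully known interference, the optimal scheme sends noise whenever the leakage constraint is above its least value and costs rate.

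The main difficulty is the converse. The classical proof bounds the rate by giving the state to the decoder, and bounds the leakage by linear estimation. Both steps lose exactly $\Delta$ here. We instead bound the output entropy given the message, through a new inequality (Theorem~\ref{theo:chain}). It states that, for thermal reference states, the conditional term in the chain rule for relative entropy can be multiplied by an explicit constant $\theta<1$, independent of the number of modes. Its proof follows the variational scheme of the recent proof of the entropy photon-number inequality \cite{EPnI}, with a different interpolation step. Section~\ref{subsec:Previous} explains what is borrowed.

\section{Definitions and Related Work}
\subsection{Notation, States, and Information Measures}
Logarithms are natural. We write $H$ for the von Neumann entropy, $I$ for the mutual information, and $D(\cdot\|\cdot)$ for the relative entropy. A system of $n$ modes has annihilation operators $b=(b_1,\dots,b_n)$ and photon number $\hN=b^\dagger b=\sum_j b_j^\dagger b_j$. Let
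\begin{align}
g(x)=(x+1)\log(x+1)-x\log x,\qquad
\beta_x=g'(x)=\log\Big(1+\frac1x\Big)=\int_0^1\frac{d\tau}{x+\tau}.
\label{eq:g}
\end{align}
The product thermal state with $x$ photons per mode is denoted by $\omega_x$, and $\omega_{x,z}=\Disp(z)\omega_x\Disp(z)^\dagger$ is its displacement by $z\in\mathbb{C}^n$. For $x>0$ and a state $\rho$ of finite energy,
\begin{align}
D(\rho\|\omega_{x,z})=-H(\rho)+ng(x)+\beta_x\big(\trace[\rho\,(b-z)^\dagger(b-z)]-nx\big).
\label{eq:Dthermal}
\end{align}
Finally, $\gamma_K(z)=(\pi K)^{-n}e^{-|z|^2/K}$, so that $\int\gamma_K(z)\,\omega_{x,z}\,dz=\omega_{x+K}$.

\subsection{Bosonic Channel}
Let $\Phi_{A\to B}$ be a single-mode phase-insensitive Gaussian channel with gain $\eta>0$ and noise $N_0\geq\max\{0,\eta-1\}$. It maps $\omega_{x,z}$ to $\omega_{\eta x+N_0,\sqrt\eta z}$, and any input of mean photon number $x$ to an output of mean photon number $\eta x+N_0$. Pure loss corresponds to $\eta\leq1$ and $N_0=0$.

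The channel state consists of two independent sequences, $S^n\sim\gamma_{N_S}$ with $N_S>0$, and $U^n\sim\gamma_{N_U}$ with $N_U\geq0$. If $N_U=0$, then $U^n=0$. Given the state $(s,u)$, an input $\varphi_{A^n}$ produces the output
\begin{align}
\Disp(s+u)\,\Phi^{\otimes n}(\varphi_{A^n})\,\Disp(s+u)^\dagger .
\end{align}
Alice knows $S^n$ non-causally and does not know $U^n$. Both are to be masked from Bob. In the notation of \cite{PDB2}, the CSI system is $E_0=S$, and $E=C=(S,U)$.

\subsection{Coding}
\begin{definition}
An $(e^{nR},n,\eps,L)$ masking code consists of a uniform message $M$ with $\lceil e^{nR}\rceil$ values, independent of the channel state, a measurable encoding map $(m,s)\mapsto\varphi^{m,s}_{A^n}$, and a decoding POVM on $B^n$. The average error probability is at most $\eps$, the photon number of the input averaged over $(M,S^n)$ is at most $nN_A$, and
\begin{align}
\frac1nI(S^nU^n;B^n)\leq L .
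\end{align}
A pair $(R,L)$ is achievable if an $(e^{nR},n,\eps,L+\delta)$ code exists for all $\eps,\delta>0$ and all large $n$. The masking region $\mathbb{R}_{\mathrm{Cl}}$ is the closure of the set of achievable pairs. The capacity-leakage function $\opC(L)$ is the largest $R$ with $(R,L)\in\mathbb{R}_{\mathrm{Cl}}$.
\end{definition}
The states $\varphi^{m,s}_{A^n}$ may be mixed, non-Gaussian, and entangled across the $n$ uses. We write $P=\eta N_A$ for the received signal power, and assume $0<P<\infty$.

\begin{remark}
In \cite{PDB2}, Alice measures the CSI, and her outcome $V$ must be masked together with $C^n$. Here $C^n$ contains the CSI, so $V=S^n$ is optimal and the two definitions agree.
\end{remark}

\subsection{Related Work}
\label{subsec:Previous}
Consider the classical channel $Y=X+S+Z$, with power $P$ and noise variance $N_Z$. Written for complex signals, the region of Merhav and Shamai \cite{MerhavShamai} is the union of
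\begin{align}
R\leq\log\Big(1+\frac W{N_Z}\Big),\qquad L\geq\log\Big(1+\frac Q{W+N_Z}\Big)
\label{eq:MS}
\end{align}
over $Q,W\geq0$ with $(\sqrt{N_S}-\sqrt Q)^2+W\leq P$. Here $Q$ is the interference power left after cancellation, and $W$ is the power of the codeword.

For quantum outputs, regularized formulas are known in finite dimension, without masking \cite{BCN} and with masking \cite{PDB2}. The bosonic dirty paper bound of \cite{PeregDPC} is the rate of our scheme when there is no cancellation and no added noise. That work also observed that the best dirty paper coefficient need not be the classical one.

Our converse builds on recent progress on Gaussian optimizers. The proof of the entropy photon-number inequality \cite{EPnI} studies a regularized optimizer. It turns the second-order optimality condition into a comparison of quadratic forms, interpolates that comparison, and concludes from first-order stationarity that the optimizer is nearly thermal. We take this scheme from \cite{EPnI}, together with the thermal replacement and the moment penalty used for regularization. Gao and Adesso \cite{GaoAdesso} developed it into inequalities of the form $D(\Phi(\rho)\|\Phi(\sigma))\leq\lambda D(\rho\|\sigma)$ for Gaussian $\Phi$ and $\sigma$. Beigi and Mehrabi \cite{BeigiMehrabi} obtained related bounds from qubit inequalities.

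Those inequalities put one coefficient on the whole input divergence. The masking converse needs different coefficients on the divergence of a classical variable and on the conditional divergence given that variable. The resulting quadratic forms fall outside the hypotheses of the interpolation theorem in \cite{EPnI}, and Lemma~\ref{lemm:means} takes its place. The calculus of parallel sums behind both arguments is from \cite{AndersonDuffin,KuboAndo}.

\section{Main Results}
For $Q,W>0$ and $x\geq0$, define
\begin{align}
\Delta(Q,W,x)=\min_{0\leq\alpha\leq1}\int_0^1\log\left(1+\frac{Q\,\big(\alpha(W+x+\tau)-W\big)^2}{W(x+\tau)(Q+W+x+\tau)}\right)d\tau ,
\label{eq:Delta}
\end{align}
and set $\Delta=0$ if $QW=0$. We call a triple $(Q,W,\nu)$ \emph{feasible} if
\begin{align}
Q,W\geq0,\qquad\nu\geq N_0,\qquad(\sqrt{N_S}-\sqrt Q)^2+W+(\nu-N_0)\leq P .
\label{eq:feasible}
\end{align}
The three terms in the last constraint are the powers spent on cancellation, on the message, and on artificial noise. With $\bnu=\nu+N_U$, let
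\begin{align}
\inR(Q,W,\nu)&=g(W+\bnu)-g(\bnu)-\Delta(Q,W,\bnu),
\label{eq:inR}\\
\inL(Q,W,\nu)&=g(Q+W+\bnu)-g(W+\bnu)+g(\bnu)-g(\nu)+\Delta(Q,W,\bnu).
\label{eq:inL}
\end{align}

\begin{theorem}
\label{theo:main}
The masking region of the phase-insensitive bosonic channel with Gaussian interference $S^n+U^n$, where $S^n$ is known at the encoder, is given by
\begin{align}
\mathbb{R}_{\mathrm{Cl}}=\bigcup_{(Q,W,\nu)\text{ feasible}}
\left\{\begin{array}{rl}(R,L)\,:\;0\leq R&\leq\inR(Q,W,\nu)\\ L&\geq\inL(Q,W,\nu)\end{array}\right\}.
\end{align}
It is achieved with products of displaced thermal states at the input.
\end{theorem}
The proof is given in Appendix~\ref{app:main}. Its converse part relies on the following inequality, which is proved in Appendix~\ref{app:chain}.

\begin{theorem}
\label{theo:chain}
Let $\nu,K>0$, $N=\nu+K$, and
\begin{align}
\theta=\frac{\beta_N}{\beta_\nu\,(1-K\beta_N)} .
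\label{eq:theta}
\end{align}
Then $0<\theta<1$. For every $n$, every probability density $p$ on $\mathbb{C}^n$, and every measurable family of $n$-mode states $\rho_z$,
\begin{align}
D\Big(\int p(z)\rho_z\,dz\,\Big\|\,\omega_N\Big)\leq D(p\|\gamma_K)+\theta\int p(z)\,D(\rho_z\|\omega_{\nu,z})\,dz .
\label{eq:chain}
\end{align}
The constant $\theta$ cannot be decreased.
\end{theorem}
The chain rule and data processing give \eqref{eq:chain} only with $\theta$ replaced by $1$. For classical Gaussian noise in place of $\omega_{\nu,z}$, the constant $1$ is optimal.

\begin{remark}
By \eqref{eq:g}, each difference of $g$'s is an average of classical Gaussian expressions over a noise level $x+\tau$, with $\tau$ uniform on $[0,1]$. At each level, Costa's coefficient is $\alpha=W/(W+x+\tau)$. The penalty \eqref{eq:Delta} is the price of using one coefficient for all levels. In particular, $\Delta>0$ whenever $QW>0$. Taking $L=\infty$, it follows that the capacity $\max\inR$ is strictly below its value for $N_S=0$.
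\end{remark}

Let $L_{\min}$ be the least leakage in $\mathbb{R}_{\mathrm{Cl}}$.
\begin{corollary}
\label{coro:main}
$\,$
\begin{enumerate}
\item[1)] $L_{\min}$ is the minimum of $g(Q+\nu+N_U)-g(\nu)$ over the feasible triples $(Q,0,\nu)$. If $N_U=0$ and $P\geq N_S$, then $L_{\min}=0$ and
\begin{align}
\opC(0)=g(P-N_S+N_0)-g(N_0).
\end{align}
In all other cases, $\opC(L_{\min})=0$.
\item[2)] Let $N_0=N_U=0$, and suppose that $L>L_{\min}$ and $\opC(L)<\opC(\infty)$. Then every feasible triple that attains $\opC(L)$ has $\nu>0$.
\end{enumerate}
\end{corollary}
Both parts contrast with \eqref{eq:MS}. There, artificial noise is never needed, and for $N_S>(P+N_Z)^2/P$ the least leakage is attained at a positive rate.

\begin{example}
Let $N_0=N_U=0$, and suppose that $Q=1$ photon of interference remains after cancellation, with one more photon to spend. Spending it on the message gives $\alpha\approx0.8$, $\Delta\approx0.09$, and $(R,L)\approx(1.30,0.61)$ nats. Spending it on noise gives $(R,L)\approx(0,0.52)$. In \eqref{eq:MS}, the two choices would leak equally.
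\end{example}

\begin{example}
\label{example:tap}
Suppose that Alice's CSI is an optical tap, namely a thermal mode displaced by a fixed multiple of the Gaussian interference $C$, and that she measures it by heterodyne detection. Her outcome $V$ is jointly Gaussian with $C$. Put $S=\E[C|V]$ and $U=C-S$. Then the leakage $I(C^nV^n;B^n)$ of \cite{PDB2} equals $I(S^nU^n;B^n)$, and Theorem~\ref{theo:main} gives the exact region for this measurement.
\end{example}

\section{Summary and Concluding Remarks}
We have determined the tradeoff between rate and leakage for phase-insensitive bosonic channels with classical Gaussian interference. Cancellation, dirty paper coding, and thermal noise suffice, and neither entangled nor non-Gaussian inputs enlarge the region.

Two extensions remain open. The first is phase-sensitive channels or interference, for which a matrix version of Theorem~\ref{theo:chain} seems to be needed. The second is the choice of measurement when the CSI is quantum. Example~\ref{example:tap} fixes heterodyne detection, and we do not claim that this measurement is optimal.

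\appendix
\section{Information Theoretic Tools}
\label{app:tools}
We use the following known results.
\begin{enumerate}
\item[T1.] \emph{Entropy and energy} \cite{Wehrl}. If $\trace(\rho\hN)\leq nx$, then $H(\rho)\leq ng(x)$, with equality only for $\rho=\omega_x$. This set of states is compact in trace norm, and $H$ is continuous on it.
\item[T2.] \emph{Minimum output entropy} \cite{GHG}. $H(\Phi^{\otimes n}(\varphi))\geq ng(N_0)$ for every input $\varphi$.
\item[T3.] \emph{Additive noise} \cite[Theorem 3]{BeigiMehrabi}. If $\rho$ has finite energy and $H(\rho)=ng(x)$, then displacing $\rho$ by a random vector $U^n\sim\gamma_{N_U}$ gives a state of entropy at least $ng(x+N_U)$. This is needed only when $N_U>0$.
\item[T4.] \emph{Soft covering} \cite{HanVerdu,Cuff}. Let $(X,S)$ be jointly Gaussian and $R'>I(X;S)$. Draw $\lceil e^{nR'}\rceil$ codewords i.i.d.\ from $p_X^n$, and pass a uniformly chosen one through $p_{S|X}^n$. The expected total variation distance between the output law and $p_S^n$ tends to zero.
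\item[T5.] \emph{Packing} \cite{Holevo,HayashiNagaoka}. Consider a classical-quantum channel $X\to B$ and an input distribution with $H(B)<\infty$. An i.i.d.\ random codebook of rate below $I(X;B)$ can be decoded with expected average error probability tending to zero.
\item[T6.] \emph{Compactness} \cite[Chapter 5]{OhyaPetz}. Let $\sigma_0$ be a normal state of a von Neumann algebra. On normal states, $D(\cdot\|\sigma_0)$ is weakly lower semicontinuous and has weakly compact sublevel sets.
\end{enumerate}

\section{Proof of Theorem~\ref{theo:main} and Corollary~\ref{coro:main}}
\label{app:main}
We first rewrite the region. For $Q,W>0$, put
\begin{align}
K_\alpha=\frac{(1-\alpha)^2QW}{W+\alpha^2Q},\qquad
\inH=\min_{0\leq\alpha\leq1}\Big[g(K_\alpha+\bnu)+\log\Big(1+\frac{\alpha^2Q}W\Big)\Big],
\label{eq:inH}
\end{align}
and put $\inH=g(Q+\bnu)$ if $QW=0$. We have $g(x+y)-g(x)=\int_0^1\log(1+\frac y{x+\tau})d\tau$ and, for $y=\bnu+\tau$,
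\[
(W+y)\big[(1-\alpha)^2QW+y(W+\alpha^2Q)\big]=Wy(Q+W+y)+Q\big(\alpha(W+y)-W\big)^2 .
\]
These two identities give
\begin{align}
\inR=g(Q+W+\bnu)-\inH,\qquad\inL=\inH-g(\nu).
\label{eq:RLH}
\end{align}
Taking $\alpha=0$ shows that $\inH\leq g(Q+\bnu)$. Hence $\inR>0$ if $W>0$, and
\[
0\leq\Delta\leq g(Q+\bnu)+g(W+\bnu)-g(\bnu)-g(Q+W+\bnu).
\]
The upper bound vanishes when $QW=0$. So $\Delta$, $\inR$, and $\inL$ are continuous on the compact set \eqref{eq:feasible}.

Let $Q,W>0$. The derivative of the bracket in \eqref{eq:inH} is negative near $\alpha=0$ and positive near $\alpha=1$. A minimizer therefore lies in $(0,1)$ and is stationary. Writing $K=K_\alpha$ and $\beta=\beta_{K+\bnu}$ at a minimizer, stationarity reads
\begin{align}
\beta K=\frac{\alpha(1-\alpha)Q}{W+\alpha Q}.
\label{eq:stat}
\end{align}

\subsection{Direct Part}
By continuity, we may assume that $Q,W>0$ and that the power constraint in \eqref{eq:feasible} is strict. Let $r=\sqrt{Q/N_S}$, let $G\sim\gamma_W$ be independent of $S$, and put $X=G+\alpha rS$, where $\alpha$ is a minimizer in \eqref{eq:inH}. Given $(X,S)$, Alice prepares a thermal state with $(\nu-N_0)/\eta$ photons, displaced by $(G-(1-r)S)/\sqrt\eta$. The output is then $\omega_{\nu,G+rS+U}$.

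Since $G+rS=X+(1-\alpha)rS$, the output given $X$ alone is a displaced thermal state with $K_\alpha+\bnu$ photons. Also, $I(X;S)=\log(1+\alpha^2Q/W)$. Thus $I(X;B)-I(X;S)=\inR$. Fix a small $\delta>0$, let $R=\inR-\delta$, and choose $R'>I(X;S)$ with $R+R'<I(X;B)$.

\subsubsection{Codebook Construction and Encoding}
Draw codewords $x^n(m,j)$ i.i.d.\ from $p_X^n$, with $\lceil e^{nR'}\rceil$ indices $j$ for each message $m$. Given $(m,s^n)$, Alice selects $j$ with probability proportional to $p^n_{S|X}(s^n|x^n(m,j))$, and computes $G^n=x^n(m,j)-\alpha rs^n$. She checks whether
\begin{align}
\tfrac1n|G^n-(1-r)s^n|^2+\nu-N_0\leq P\qquad\text{and}\qquad\tfrac1n|G^n+rs^n|^2\leq Q+W+\delta .
\label{eq:good}
\end{align}
If so, she sends the product of the states above. Otherwise, she sends the same thermal states without displacement. The photon constraint holds in both cases.

\subsubsection{Analysis of Probability of Error and Leakage}
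Consider the auxiliary experiment in which $(M,J)$ is uniform and $S^n\sim p^n_{S|X}(\cdot|x^n(M,J))$. By T4, the expected total variation distance between the true and the auxiliary law of $(M,J,S^n)$ tends to zero. In the auxiliary experiment, averaged over the codebook, \eqref{eq:good} holds with probability tending to one. By T5, Bob can decode $(M,J)$ there with vanishing error probability. Hence there are codebooks for which, in the true experiment, both the error probability and the probability that \eqref{eq:good} fails tend to zero.

The variables $|S^n|^2/n$ are uniformly integrable, so the output has at most $Q+W+\bnu+\delta+o(1)$ photons per mode. By T1, $H(B^n)\leq ng(Q+W+\bnu+\delta)+o(n)$. Given $(M,S^n,U^n)$, the output is a mixture of displacements of $\omega_\nu$. Since $M$ is independent of the channel state, concavity and Fano's inequality give
\begin{align}
H(B^n|S^nU^n)=I(M;B^n|S^nU^n)+H(B^n|MS^nU^n)\geq nR+ng(\nu)-o(n).
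\end{align}
The leakage rate is therefore at most $g(Q+W+\bnu+\delta)-g(\nu)-R+o(1)$, which tends to $\inL$ as $\delta\to0$. Lower rates are obtained, with the same leakage, by using part of the message as local randomness.

\subsection{Converse Part}
Consider a code with error probability $\eps$, and put $n\eps_n=\log2+\eps\log\lceil e^{nR}\rceil$. Let $\rho_{m,s}$ be the output state given $M=m$ and $S^n=s$. Define $\nu_1$ and $\nu$ by
\begin{align}
H(B^n|MS^nU^n)=ng(\nu_1),\qquad H(B^n|MS^n)=ng(\bnu),\qquad\bnu=\nu+N_U .
\end{align}
By T2, $\nu_1\geq N_0$. By \eqref{eq:g}, $\beta_x$ is log-convex in $x$, so $\beta_{x+N_U}/\beta_x$ is nondecreasing. This says that $g(g^{-1}(\cdot)+N_U)$ is convex. Thus T3 and Jensen's inequality give $\nu\geq\nu_1$.

Define the regression coefficient $r=(nN_S)^{-1}\sum_j\E[\bar S_j\trace(\rho_{M,S^n}b_j)]$, and put $Q=|r|^2N_S$. There is a real number $W$ such that, for all $\zeta\in\mathbb{C}$,
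\begin{align}
\frac1n\E\,\trace\big[\rho_{M,S^n}(b-\zeta S^n)^\dagger(b-\zeta S^n)\big]=|\zeta-r|^2N_S+W+\bnu .
\label{eq:regress}
\end{align}
Taking $\zeta=r$, T1 and the concavity of $g$ give $W\geq0$. For $\zeta=1$, the left side is at most $P+N_0+N_U$. As $|1-r|\geq|1-|r||$, the triple $(Q,W,\nu)$ is feasible. Taking $\zeta=0$ gives $H(B^n)\leq ng(Q+W+\bnu)$.

We claim that
\begin{align}
H(B^n|M)\geq n\inH .
\label{eq:claim}
\end{align}
If $Q=0$, this is $H(B^n|M)\geq H(B^n|MS^n)$. If $W=0$, the equality case of T1 gives $\rho_{m,s}=\omega_{\bnu,rs}$ almost surely, so \eqref{eq:claim} holds with equality.

Now let $Q,W>0$, and take $\alpha,K,\beta$ as in \eqref{eq:stat}. For each $m$, apply Theorem~\ref{theo:chain} with parameters $(\bnu,K)$ to the states $\rho_{m,s}$, indexed by $z=\zeta s$ with $\zeta=(1-\alpha)r$. The law of $z$ is Gaussian with variance $(1-\alpha)^2Q=K(1+\alpha^2Q/W)$, for every $m$. Averaging over $m$, and using \eqref{eq:Dthermal} and \eqref{eq:regress}, we obtain
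\begin{align}
-\frac1nH(B^n|M)+g(K+\bnu)+\beta(Q+W-K)\leq\frac{\alpha^2Q}W-\log\Big(1+\frac{\alpha^2Q}W\Big)+\frac{\beta\,(\alpha^2Q+W)}{1-\beta K}.
\label{eq:apply}
\end{align}
If $\bnu=0$, the same bound follows by applying the theorem with parameters $(\nu',K)$ and letting $\nu'\downarrow0$.

By \eqref{eq:stat}, $1-\beta K=(W+\alpha^2Q)/(W+\alpha Q)$, so the last term in \eqref{eq:apply} is $\beta(W+\alpha Q)$. Moreover,
\[
\beta(Q+W-K)-\beta(W+\alpha Q)=\beta K\Big[\frac{W+\alpha^2Q}{(1-\alpha)W}-1\Big]=\beta K\,\frac{\alpha(W+\alpha Q)}{(1-\alpha)W}=\frac{\alpha^2Q}W .
\]
Hence \eqref{eq:apply} is exactly \eqref{eq:claim}.

By Fano's inequality, $H(M|B^n)\leq n\eps_n$. It follows from \eqref{eq:RLH} and \eqref{eq:claim} that
\begin{align}
nR&\leq H(B^n)-H(B^n|M)+n\eps_n\leq n(\inR+\eps_n),\\
I(S^nU^n;B^n)&\geq I(S^nU^n;B^n|M)-H(M|B^n)\geq n\big(\inH-g(\nu_1)-\eps_n\big)\geq n(\inL-\eps_n).
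\end{align}
Let $n\to\infty$ and $\eps\to0$ along a subsequence on which the triples converge. This completes the proof of Theorem~\ref{theo:main}. \qed

\subsection{Proof of Corollary~\ref{coro:main}}
If $(Q,W,\nu)$ is feasible, then so is $(Q,0,\nu+W)$, and
\[
\inL(Q,W,\nu)-\inL(Q,0,\nu+W)=\Delta+\big[g(\nu+N_U)-g(\nu)\big]-\big[g(W+\nu+N_U)-g(W+\nu)\big].
\]
The right side is nonnegative. It is positive if $W>0$ and either $Q>0$ or $N_U>0$. This gives the formula for $L_{\min}$, and shows that a positive rate at $L_{\min}$ requires $Q=N_U=0$, hence $P\geq N_S$. If $N_U=0$, then $\inL=0$ exactly when $Q=0$. The best such triple is $(0,P-N_S,N_0)$. This proves part 1.

For part 2, time sharing shows that $\opC$ is concave. As $\opC(L)<\opC(\infty)$, there is $c>0$ such that $\opC(L-x)\leq\opC(L)-cx$ for $0\leq x\leq L-L_{\min}$. An optimal triple therefore has $\inL=L>0$ and $\inR>0$, so that $Q,W>0$. Suppose that it has $\nu=0$, and replace it by $(Q,W-\eps,\eps)$. Keeping the old $\alpha$ in \eqref{eq:inH}, for which $K_\alpha>0$, we see that $\inH$ increases by at most $O(\eps)$. By \eqref{eq:RLH}, the rate falls by at most $O(\eps)$, while the leakage falls by at least $g(\eps)-O(\eps)$. Since $g(\eps)/\eps\to\infty$, this is a contradiction. \qed

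\section{A Decomposition of the Logarithmic Mean}
\label{app:means}
A \emph{weight} is a positive function $f(u,v)$ of $u,v>0$ that is homogeneous of degree one. The parallel sum of two positive numbers or weights is $f\pl f'=ff'/(f+f')$. Let $\Lambda(u,v)=\int_0^1u^\tau v^{1-\tau}d\tau$ be the logarithmic mean. For $x>0$, define
\begin{align}
\Lambda_x(u,v)=\Lambda\big((x+1)u,\,xv\big)=x\Lambda(u,v)+\phi_x(u,v),\qquad
\phi_x(u,v)=\int_0^1\frac{e^{\beta_x\tau}-1}{e^{\beta_x}-1}\,u^\tau v^{1-\tau}d\tau .
\label{eq:Lambdax}
\end{align}
Thus $\Lambda_x(1,1)=1/\beta_x$. The number $w_x=\phi_x(1,1)=1/\beta_x-x$ lies in $(0,\frac12)$ and is strictly increasing in $x$. For $0<\nu<N$ and $K=N-\nu$, \eqref{eq:theta} reads $\theta=(\nu+w_\nu)/(\nu+w_N)$, so $0<\theta<1$. Put $\Theta=1/\theta$ and $w=w_N$, and define
\begin{align}
\mu=\phi_N-\Lambda\pl(wu),\qquad\text{so that}\qquad\Lambda_N=N\Lambda+\Lambda\pl(wu)+\mu .
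\label{eq:mu}
\end{align}

\begin{lemma}
\label{lemm:means}
$\,$
\begin{enumerate}
\item[(a)] There is a function $m\geq0$ such that $\mu(u,v)=\int_{-\infty}^\infty\big[u\pl(e^{-a}v)\big]\,m(a)\,da$.
\item[(b)] $(\Theta\Lambda)\pl(wu)+\mu\geq\Theta\phi_\nu$.
\item[(c)] There is $c>0$, depending only on $N$, such that $(u+v)\,\mu\geq c\Lambda^2$.
\end{enumerate}
\end{lemma}
Throughout the proof, $\beta=\beta_N$ and $t=N\beta=\beta/(e^\beta-1)$, so that $t+\beta w=1$. Note that $\mu(1,1)=w^2/(1+w)$, and that
\begin{align}
1-w(t+\beta)=t(1-w)>0 .
\label{eq:wt}
\end{align}

\subsection{Proof of (a)}
The functions $\Lambda(1,\zeta)$ and $\phi_N(1,\zeta)$ are holomorphic off $(-\infty,0]$. They have positive imaginary part in the upper half-plane and on the upper side of the cut. So $f(\zeta)=\mu(1,\zeta)$ is holomorphic off the cut and continuous up to each side of it, with $f(0)=0$ and $f(\zeta)=o(|\zeta|)$ at infinity. Cauchy's formula for $f(\zeta)/\zeta$ on a keyhole contour gives the representation in (a), with $m(a)=\pi^{-1}\,\mathrm{Im}f(e^{a+i\pi})$. It remains to show that $m\geq0$.

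Put $k=1/w$ and $\lambda=kt=k-\beta=\beta^2/(e^\beta-1-\beta)$. For real $a$, put
\[
p=\frac1{1+e^a},\qquad A=a^2+\pi^2,\qquad d=\beta-2a,\qquad D_1=A+\beta d,\qquad D_2=\frac{k^2}p-2ak+pA .
\]
At $\zeta=e^{a+i\pi}$, the formula $\Lambda(u,v)=(v-u)/(\log v-\log u)$ gives
\[
\mathrm{Im}\,\phi_N=\frac{\pi(pA-td)}{pAD_1},\qquad\mathrm{Im}\,(\Lambda\pl w)=\frac\pi{D_2}.
\]
In particular, $pA>td$. We must prove that
\begin{align}
\frac{td}{pA}+\frac{D_1}{D_2}\leq1 .
\label{eq:goal}
\end{align}

Lambert's continued fraction gives $\coth x-1/x\geq x/(3+x^2/5)$. With $x=\beta/2$, this reads
\begin{align}
\frac12-w\geq\frac\beta{A_*},\qquad A_*=12+\frac{\beta^2}5 .
\label{eq:Lambert}
\end{align}
Equivalently, $k\geq2+20\beta/(60-10\beta+\beta^2)$. For $\beta\leq4$, this is at least $2+\beta/3+\beta^2/18$. Using $k>\beta$ for $\beta\geq4$, we find that for all $\beta>0$,
\begin{align}
k^2\geq4+\tfrac23\beta^2,\qquad k-\tfrac12\beta\geq\tfrac{15}8 .
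\label{eq:kbounds}
\end{align}

\subsubsection{The case $a\geq0$}
Since $k\geq2$, $1/p\geq2+a+a^2/2$, and $p\geq\frac12-\frac a4$, we have $D_2\geq2k^2+2a^2+\pi^2/2-\pi^2a/4$. If $d\leq0$, this gives $D_2\geq A\geq D_1$, and \eqref{eq:goal} follows.

If $d>0$, then $D_2\geq2k^2+4\geq12+\frac43\beta^2$ and $D_1=(a-\beta)^2+\pi^2\leq\beta^2+\pi^2$. So $D_1/D_2\leq\pi^2/12<0.83$. Moreover,
\[
\frac{td}{pA}\leq\frac2{\pi^2}\,(te^{\beta/2})(de^{-d/2})\leq\frac4{e\pi^2}<0.15 ,
\]
and \eqref{eq:goal} follows again.

\subsubsection{The case $a=-s<0$}
We have $D_2-D_1=k^2e^{-s}+\lambda(k+d)-(1-p)A$, and \eqref{eq:goal} says that this is at least $tdD_1/(pA-td)$. Using $wD_1+td=wA+d$, and dividing by $1-p$, we see that \eqref{eq:goal} is equivalent to
\begin{align}
k^2(1+e^{-s})+\lambda(k-V)(1+e^s)\geq A,\qquad V=\frac{d\,\big(d-(p-w)A\big)}{pA-td}.
\label{eq:goal2}
\end{align}
The first term of the partial fraction expansion of $\tanh$ gives $(p-\frac12)A=\frac A2\tanh\frac s2\geq2s$. Also $t\leq1$, and $t\beta\leq(1/\beta+1/2+\beta/6)^{-1}<0.8$. Therefore $pA-td\geq(s^2+8)/2$. By \eqref{eq:Lambert}, $d-(p-w)A\leq\beta(1-A/A_*)$. Hence
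\begin{align}
V\leq\beta\cdot\frac{2(\beta+2s)}{s^2+8}\cdot\max\Big\{0,\,1-\frac A{A_*}\Big\}.
\label{eq:V}
\end{align}

Suppose first that $V\leq\beta/2$. Put $c=\lambda(k-\beta/2)\geq\frac{15}8\lambda$. It suffices to show that $k^2+c+ce^s-s^2\geq10$.
\begin{itemize}
\item Let $\beta\leq\frac72$. As $\lambda$ decreases in $\beta$, we have $\lambda>0.42$ and $c>2/e$. Then $ce^s-s^2$ is increasing, so it is at least $c$. Finally, $k^2+2c=3(k-\beta/2)^2+\beta^2/4>10$.
\item Let $\beta\geq\frac72$. Since $\lambda\geq\beta^2e^{-\beta}$ and $\beta^2\geq8(\beta-2)$, we have $ce^{\beta-2}\geq2(\beta-2)$. So $ce^s-s^2$ is increasing for $s\geq\beta-2$, and it is at least $-(\beta-2)^2$ for all $s\geq0$. Finally, $k^2-(\beta-2)^2\geq4\beta-4\geq10$.
\end{itemize}

Suppose now that $V>\beta/2$, so that $A<A_*$. For $\beta\leq4$, \eqref{eq:V} gives $V\leq1.4\,(1-\pi^2/15.2)\beta<\beta/2$. Hence $\beta>4$, and $A<A_*<\beta^2<k^2$. If $\beta\leq6$, then $1-A/A_*<\frac12$, and \eqref{eq:V} gives $V\leq\beta<k$. So \eqref{eq:goal2} holds.

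If $\beta>6$, then \eqref{eq:V} gives $V\leq\beta(\beta+3)/4$, so $V-k\leq\beta(\beta-1)/4$. Furthermore, $A<A_*$ gives $s<0.51\beta$, so $1+e^s\leq1.05e^{0.51\beta}$. Also $\lambda\leq1.02\beta^2e^{-\beta}$. The function $\beta(\beta-1)e^{-0.49\beta}$ decreases for $\beta\geq6$, and is less than $1.6$ there. Thus
\[
\lambda(V-k)(1+e^s)\leq0.44\beta^2<0.8\beta^2-12\leq k^2-A .
\]
This proves \eqref{eq:goal2}, and hence (a).

\subsection{Proof of (b)}
Write $\beta_0=\beta_\nu$, $t_0=\nu\beta_0$, and $w_0=w_\nu$. Then $\Theta=t_0+\beta_0w$ and $t_0+\beta_0w_0=1$. Put $\delta=\Theta-1>0$. By homogeneity, we may assume that $\Lambda(u,v)=1$. With $y=\log(v/u)$, we then have $u=y/(e^y-1)$, $v=u+y$, and
\[
\phi_N=\frac{u-t}{\beta-y},\qquad\phi_\nu=\frac{u-t_0}{\beta_0-y}.
\]
Put $h=wu/(1+wu)$ and $h'=wu/(\Theta+wu)$, so that $\phi_N=\mu+h$. The claim is that
\begin{align}
\phi_N+\delta hh'\geq\Theta\phi_\nu .
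\label{eq:b}
\end{align}

The ratio $(e^{\beta\tau}-1)/(e^{\beta_0\tau}-1)$ decreases in $\tau$, because $\beta<\beta_0$. By \eqref{eq:Lambdax} and Chebyshev's integral inequality, $\phi_N/\phi_\nu$ increases in $y$. At $y=0$ it equals $w/w_0$, which is at least $\Theta$ since $w-\Theta w_0=t_0(w-w_0)$. This proves \eqref{eq:b} for $y\geq0$. Letting $y\to\infty$, we also get $t\geq\Theta t_0$.

Let $y<0$. Then $u>v$, and $\phi_N\geq w$ by the convexity of $y/(e^y-1)$. Put $\kappa=(t-t_0)/(\beta_0-\beta)$. Direct computation gives
\[
\delta=(\beta_0-\beta)(w-\kappa),\qquad(\beta_0-y)(\phi_N-\phi_\nu)=(\beta_0-\beta)(\phi_N-\kappa).
\]
So \eqref{eq:b} is equivalent to $(\phi_N-\kappa)/(w-\kappa)\geq u-t_0-(\beta_0-y)hh'$. The bound $t\geq\Theta t_0$ says that $w/(w-\kappa)\geq1+t_0$. Hence
\[
\frac{\phi_N-\kappa}{w-\kappa}=1+\frac{\phi_N-w}{w-\kappa}\geq\frac{(1+t_0)\phi_N}w-t_0 .
\]
Since $w(\beta_0-y)=(\Theta+wu)-(t_0+wv)$, it suffices to show that $(1+t_0)\phi_N\geq h+(t_0+wv)hh'$. As $h'\leq h<1$ and $\phi_N=\mu+h$, this follows from
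\begin{align}
\mu\geq wvh^2 .
\label{eq:b2}
\end{align}

If $(1-w)u\leq1$, then $h\leq w$. By (a), $\mu(u,v)\geq\mu(v,v)=vw^2/(1+w)\geq vw^3$, which gives \eqref{eq:b2}. If $(1-w)u>1$, then the bound $w(\beta-y)\leq1+wu$ gives
\[
\mu=\frac{wuv+t\big((1-w)u-1\big)}{(\beta-y)(1+wu)}\geq\frac{w\big[wuv+t\big((1-w)u-1\big)\big]}{(1+wu)^2}.
\]
So we need $t((1-w)u-1)\geq wuv\,(wu-1)$. This is clear if $wu\leq1$. Otherwise, $u>t+\beta$ by \eqref{eq:wt}, which means $y<-\beta$. Then $uv=(y/2)^2/\sinh^2(y/2)\leq t(t+\beta)\leq t/w$. Since $w<\frac12$, the required bound follows.

\subsection{Proof of (c)}
By (a), $\mu(1,\zeta)$ is positive and continuous for $\zeta>0$. The explicit formulas give $\mu(1,\zeta)\sim t\zeta/\log^2\zeta$ as $\zeta\to\infty$, and $\mu(1,\zeta)\sim(1/w-t-\beta)/\log^2\zeta$ as $\zeta\to0$. The last coefficient is positive by \eqref{eq:wt}. So $(1+\zeta)\mu(1,\zeta)/\Lambda(1,\zeta)^2$ has positive limits at both ends. \qed

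\section{Proof of Theorem~\ref{theo:chain}}
\label{app:chain}
Write $\omega=\omega_N$, $\beta=\beta_N$, $\beta_0=\beta_\nu$, $\Theta=1/\theta$, and $\xi=\theta\beta_0$. Then \eqref{eq:theta} reads
\begin{align}
K+1/\xi=1/\beta .
\label{eq:xi}
\end{align}
To see that $\theta$ is optimal, take $p(z)=\gamma_K(z-K\xi z_0)$ and $\rho_z=\omega_{\nu,z+z_0}$, with $z_0\neq0$. Both sides of \eqref{eq:chain} equal $\xi^2|z_0|^2/\beta$.

We now prove the inequality. For a classical-quantum state $\sigma=(p,\rho_z)$, let $\rho=\int p(z)\rho_z\,dz$, and let $F(\sigma)$ be the right side of \eqref{eq:chain}. With $\sigma_0=(\gamma_K,\omega_{\nu,z})$, we have $F(\sigma)=(1-\theta)D(p\|\gamma_K)+\theta D(\sigma\|\sigma_0)$.

It suffices to treat states with $\trace(\rho\hN^2)<\infty$. Indeed, let $\Pi$ project onto $\hN\leq m$, and consider the channel that keeps the block $\Pi(\cdot)\Pi$ and replaces the remaining mass by the corresponding tail of $\omega_\nu$. This channel fixes $\omega_\nu$. For $|z|\leq m$, apply it to $\rho_z$, conjugated by $\Disp(z)$. For $|z|>m$, replace $\sigma$ by the multiple of $\sigma_0$ of the same mass. This makes the moment finite and does not increase $F$. The new average state tends to $\rho$ as $m\to\infty$, and $D(\cdot\|\omega)$ is lower semicontinuous.

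In this appendix, $\tau$ denotes a faithful state with eigenvalues $\tau_k$. For a weight $f$, and matrices written in an eigenbasis of $\tau$, let
\begin{align}
\langle S,T\rangle_{f,\tau}=\sum_{k,l}f(\tau_l,\tau_k)\,\overline{S_{kl}}\,T_{kl},\qquad\|T\|^2_{f,\tau}=\langle T,T\rangle_{f,\tau}.
\end{align}
The weights $u$ and $v$ give $\trace(\tau T^\dagger T)$ and $\trace(\tau TT^\dagger)$, and $\Lambda$ gives the Kubo--Mori form. Inside such a form, $T^\circ$ stands for $T-\trace(\tau T)$. We have $\|T\|^2_{f,\tau}=\|T^\circ\|^2_{f,\tau}+f(1,1)|\trace(\tau T)|^2$.

\subsection{A Regularized Maximizer}
Fix $0<\kappa<1$. For $0<\eps<\frac12$, put $\trho=(1-\eps)\rho+\eps\omega$ and
\begin{align}
J_\eps(\sigma)=\kappa D(\trho\|\omega)-F(\sigma)-\eps\,\trace(\rho\hN^2).
\end{align}
We will show that $\limsup_{\eps\to0}\sup J_\eps\leq0$. Letting $\kappa\to1$ then proves the theorem.

By \eqref{eq:Dthermal}, the first term of $J_\eps$ grows at most linearly in the energy. So $F$ and $\trace(\rho\hN^2)$ are bounded along a maximizing sequence. By T6, a subsequence converges weakly. Its average states converge in trace norm, and so do their energies and, by T1, their entropies. The other two terms of $J_\eps$ are upper semicontinuous. Hence a maximizer exists. From now on, $\sigma=(p,\rho_z)$ is a maximizer, $\E$ is the expectation over $p$, and $\av{T}_z=\trace(\rho_zT)$.

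Since $\trho\geq\eps\omega$, operator monotonicity of the logarithm gives $0\leq-\log\trho\leq\beta\hN+C$ as quadratic forms. In this subsection, the constants $C$ may depend on $\eps$. Define the forms
\begin{align}
X=\kappa(1-\eps)(\log\trho-\log\omega)-\eps\hN^2,\qquad G_z=-\log\omega_{\nu,z}-\Theta X .
\end{align}
Then $G_z=\Theta\eps\hN^2+Y_z$, where $\pm Y_z\leq C(1+|z|^2+\hN)$. Also $G_z\geq\frac12\Theta\eps\hN^2-C$, uniformly in $z$. Thus $G_z$ is closed on the domain of $\hN$, and $Z(z)=\trace\,e^{-G_z}$ satisfies $e^{-C(1+|z|^2)}\leq Z(z)\leq C$.

Let $T$ be bounded and self-adjoint. For any competitor $\sigma'$, the Gibbs variational principle gives
\[
D(\trho'\|\omega)\geq\trace\big[\trho'(\log\trho+T-\log\omega)\big]-\log\trace\,e^{\log\trho+T}.
\]
Insert this in $J_\eps(\sigma')$, and maximize over $\sigma'$ by the same principle, first over $\rho'_z$ and then over $p'$. We obtain
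\begin{align}
J_\eps(\sigma)\geq\log\int\gamma_K(z)\big(\trace\,e^{-G_z+\Theta\kappa(1-\eps)T}\big)^\theta dz+\kappa\eps\,\trace\big[\omega(\log\trho-\log\omega+T)\big]-\kappa\log\trace\,e^{\log\trho+T}.
\label{eq:dual}
\end{align}
For $T=0$ and $\sigma'=\sigma$, the first application of the principle is an equality. Hence \eqref{eq:dual} is an equality at $T=0$, and $\sigma$ is the Gibbs optimizer:
\begin{align}
\rho_z=e^{-G_z}/Z(z),\qquad p(z)\propto\gamma_K(z)Z(z)^\theta .
\label{eq:Gibbs}
\end{align}

We record two regularity properties. First, let $\psi$ be a unit eigenvector of $G_z$ with eigenvalue $E$. Applying $(1+\hN)^{-1/2}$ to the equation $\Theta\eps\hN^2\psi=E\psi-Y_z\psi$ gives $\|(1+\hN)^{3/2}\psi\|\leq C(1+|z|^2)(1+|E|)$. Splitting the sum over eigenvalues at $E=C(1+|z|^2)$, and using $\trace\,e^{-G_z/2}\leq C$, gives $\av{G_z^2}_z\leq C(1+|z|^2)^2$. Therefore
\begin{align}
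\av{(1+\hN)^3}_z\leq C(1+|z|^2)^4,\qquad p\leq C\gamma_K .
\label{eq:moments}
\end{align}
In particular, $\rho$ and $\trho$ have finite third moments of $\hN$.

Second, perturb $G_z$ by a linear combination of the $b_j$, the $b_j^\dagger$, and bounded operators. Each such operator $O$ satisfies $\|Oe^{-sG_z}\|\leq Cs^{-1/2}$ for $0<s\leq1$. By H\"older's inequality for Schatten norms, the $m$th term of the Dyson series then has trace at most $C^m/\Gamma(1+m/2)$ in absolute value. So the partition function is analytic in the coefficients. The first derivatives of its logarithm are the means, and the second derivatives are given by the centered Kubo--Mori form.

Put $c_j=b_j-z_j$. It follows from \eqref{eq:Gibbs} that
\[
\partial_{z_j}\log p=-\frac{\bar z_j}K+\xi\,\overline{\av{c_j}_z},\qquad\partial_{z_j}\av{T}_z=\beta_0\langle b_j^\circ,T^\circ\rangle_{\Lambda,\rho_z}.
\]
Integration by parts is justified by \eqref{eq:moments}. For bounded $T$, and for $T=c_j$, respectively, it gives
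\begin{align}
\E\big[\bar z_j\av{T}_z\big]&=K\,\E\Big[\xi\,\overline{\av{c_j}_z}\av{T}_z+\beta_0\langle b_j^\circ,T^\circ\rangle_{\Lambda,\rho_z}\Big],
\label{eq:IBP1}\\
\E\big[\bar z_j\av{c_j}_z\big]&=K\,\E\Big[\xi\,|\av{c_j}_z|^2+\beta_0\|b_j^\circ\|^2_{\Lambda,\rho_z}-1\Big].
\label{eq:IBP2}
\end{align}

\subsection{The Second-Order Condition}
From here on, constants do not depend on $\eps$. Let $\mathcal T$ be the span of the identity and the matrix units in an eigenbasis of $\trho$. Put $\kappa'=\kappa(1-\eps)^2$. For weights $f$ and $f_1$, write $f\succeq f_1$ if
\begin{align}
\kappa'\Big(f(1,1)\,\mathrm{Var}_p\av{T}_z+\E\|T^\circ\|^2_{f_1,\rho_z}\Big)\leq\|T^\circ\|^2_{f,\trho}\qquad\text{for all }T\in\mathcal T .
\label{eq:compare}
\end{align}
The right side of \eqref{eq:dual} is maximal at $T=0$. Its second derivative there gives
\[
\Lambda\succeq\Theta\Lambda .
\]
This holds first for self-adjoint $T$, and then for all $T$ because $\Lambda$ is symmetric. Next, $\trho\geq(1-\eps)\rho$ and the law of total variance give $u\succeq u$ and $v\succeq v$. These two hold even with $\kappa'$ replaced by $\kappa'/\kappa$.

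Comparisons are preserved by positive combinations and integrals. They are also preserved by parallel sums: if $f\succeq f_1$ and $f'\succeq f_1'$, then $f\pl f'\succeq f_1\pl f_1'$. To see this, recall that for complex numbers,
\[
(f\pl f')|x|^2=\min_{x_1+x_2=x}\big(f|x_1|^2+f'|x_2|^2\big).
\]
Split $T^\circ=T_1+T_2$ by minimizing entry by entry in the eigenbasis of $\trho$. All diagonal entries are split in the same proportion, so $T_1$ and $T_2$ are centered and lie in $\mathcal T$. Apply the two comparisons to $T_1$ and $T_2$, and bound the left sides from below by the same minimum formula.

By Lemma~\ref{lemm:means}(a), we obtain $\mu\succeq\mu$, with the better constant $\kappa'/\kappa$. We also obtain $N\Lambda+\Lambda\pl(wu)\succeq N\Theta\Lambda+(\Theta\Lambda)\pl(wu)$. Add these two comparisons, and use \eqref{eq:mu} and Lemma~\ref{lemm:means}(b). With $f_*=\Theta(N\Lambda+\phi_\nu)=\Theta(K\Lambda+\Lambda_\nu)$, the result is
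\begin{align}
\kappa'\Big(\tfrac1\beta\mathrm{Var}_p\av{T}_z+\E\|T^\circ\|^2_{f_*,\rho_z}\Big)\leq\|T^\circ\|^2_{\Lambda_N,\trho}-(1-\kappa)\|T^\circ\|^2_{\mu,\trho}.
\label{eq:centered}
\end{align}

It remains to include the means. Let $T^\circ$ be centered at $\trho$. As $\trho\geq\eps\omega$, we have $\eps|\trace(\omega T^\circ)|^2\leq\|T^\circ\|^2_{f,\trho}$ for $f=u,v$. The same splitting argument gives $\eps\mu(1,1)|\trace(\omega T^\circ)|^2\leq\|T^\circ\|^2_{\mu,\trho}$. Since $\trace(\rho T)-\trace(\trho T)=-\frac\eps{1-\eps}\trace(\omega T^\circ)$, it follows that
\[
\kappa'|\trace(\rho T)|^2\leq\kappa|\trace(\trho T)|^2+C\sqrt\eps\,\|T\|^2_{\mu,\trho}.
\]
Divide this by $\beta$, add it to \eqref{eq:centered}, and use $\mu(1,1)\leq1/\beta$. For matrices that may depend on $z$, define the inner product
\begin{align}
\ip{S}{T}=\E\Big[\tfrac1\beta\,\overline{\av{S}_z}\av{T}_z+\langle S^\circ,T^\circ\rangle_{f_*,\rho_z}\Big],
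\end{align}
with norm $\tn{\cdot}$. We have shown that, for small $\eps$ and with $c_0=(1-\kappa)/2$,
\begin{align}
\kappa'\,\tn{T}^2\leq\|T\|^2_{\Lambda_N-c_0\mu,\,\trho}\qquad\text{for all }T\in\mathcal T .
\label{eq:second}
\end{align}

\subsection{The First-Order Condition}
For $x>0$ and $c=b-z$, define the thermal defect and the entropy production pairing by
\begin{align}
\delta_{x,c_j}(\tau;T)=x\,\trace(\tau Tc_j^\dagger)-(x+1)\trace(\tau c_j^\dagger T),\qquad
\mathcal E_{x,c}(\tau;Y)=\sum_j\mathrm{Re}\,\delta_{x,c_j}(\tau;[Y,c_j]).
\end{align}
Expanding the commutator gives $\mathcal E_{x,c}(\tau;Y)=-\trace[\tau\mathcal L(Y)]$, where
\[
\mathcal L(Y)=\sum_j\Big[(x+1)\big(c_j^\dagger Yc_j-\tfrac12\{c_j^\dagger c_j,Y\}\big)+x\big(c_jYc_j^\dagger-\tfrac12\{c_jc_j^\dagger,Y\}\big)\Big].
\]
Every $Y$ below is a multiple of $\hN^2$ plus a form bounded by a multiple of $1+\hN$. So $\mathcal L(Y)$ is a bounded form on the domain of $\hN^{3/2}$, and the pairing is finite for states with finite third moment. By detailed balance, $\delta_{N,b_j}(\omega;\cdot)=0$ and $\mathcal E_{N,b}(\omega;\cdot)=0$.

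Let $(\tau,x,c)$ be either $(\trho,N,b)$ or $(\rho_z,\nu,b-z)$. In an eigenbasis of $\tau$, put $y_{kl}=\log\tau_k-\log\tau_l$ and $(A^\tau_j)_{kl}=(y_{kl}-\beta_x)(c_j)_{kl}$. This is the matrix of $[\log\tau+\beta_xc^\dagger c,\,c_j]$. Since $x\tau_k-(x+1)\tau_l=(y_{kl}-\beta_x)\Lambda_x(\tau_l,\tau_k)$, we have
\begin{align}
\delta_{x,c_j}(\tau;T)=\langle A_j^\tau,T\rangle_{\Lambda_x,\tau},\qquad
\mathcal E_{x,c}(\tau;\log\tau+\beta_xc^\dagger c)=\sum_j\|A^\tau_j\|^2_{\Lambda_x,\tau}.
\label{eq:production}
\end{align}
All sums converge absolutely. Indeed, as $0\leq-\log\tau\leq C(1+\hN)^2$ for a constant depending on $\tau$, the sum $\sum_{k,l}|(c_j)_{kl}|^2(\tau_k+\tau_l)(|\log\tau_k|+|\log\tau_l|)$ is bounded in terms of the third moment. For $\tau=\rho_z$, the bound is polynomial in $|z|$.

By \eqref{eq:Gibbs}, $X$ equals $\theta(\log\rho_z+\beta_0c^\dagger c)$ up to a scalar that depends on $z$. So the matrix of $[X,b_j]$ in the eigenbasis of $\rho_z$ is $V_j=\theta A_j^{\rho_z}$. It satisfies
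\[
\av{V_j}_z=-\xi\av{c_j}_z,\qquad y\,b_j=\Theta V_j^\circ+\beta_0b_j^\circ ,
\]
where $y\,b_j$ is the entrywise product. Note also that $\av{[T,b_j^\dagger]}_z=\langle y\,b_j,T\rangle_{\Lambda,\rho_z}$. Since $N=\nu+K$, for $T$ bounded or $T=V_j$ we obtain
\begin{align}
\delta_{N,b_j}(\rho_z;T)&=\delta_{\nu,c_j}(\rho_z;T)+K\av{[T,b_j^\dagger]}_z-\bar z_j\av{T}_z\nonumber\\
&=\Theta\langle V_j,T\rangle_{\Lambda_\nu,\rho_z}+K\Theta\langle V_j^\circ,T^\circ\rangle_{\Lambda,\rho_z}+\Big[K\beta_0\langle b_j^\circ,T^\circ\rangle_{\Lambda,\rho_z}-\bar z_j\av{T}_z\Big].
\end{align}
The bracket has expectation $K\,\E[\overline{\av{V_j}_z}\av{T}_z]$. For bounded $T$, this is \eqref{eq:IBP1}. For $T=V_j$, it is \eqref{eq:IBP2}, because $\langle b_j^\circ,V_j^\circ\rangle_{\Lambda,\rho_z}=\theta(1-\beta_0\|b_j^\circ\|^2_{\Lambda,\rho_z})$. The total coefficient of $\overline{\av{V_j}_z}\av{T}_z$ is then $\Theta/\beta_0+K$, which equals $1/\beta$ by \eqref{eq:xi}. Averaging over $z$ gives
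\begin{align}
\delta_{N,b_j}(\rho;T)=\ip{V_j}{T}\quad\text{for bounded }T,\qquad\mathcal E_{N,b}(\rho;X)=\sum_j\tn{V_j}^2 .
\label{eq:first}
\end{align}

We now evaluate the last pairing from the definition of $X$. For $(x,c)=(N,b)$,
\[
\mathcal L(\hN^2)=(N+1)\hN(1-2\hN)+N(\hN+n)(2\hN+1),
\]
which is bounded above by a constant. Write $A_j=A_j^{\trho}$. Since $\mathcal E_{N,b}(\omega;\cdot)=0$, equations \eqref{eq:production} and \eqref{eq:first} give
\begin{align}
\sum_j\tn{V_j}^2\leq\kappa\sum_j\|A_j\|^2_{\Lambda_N,\trho}+C\eps .
\label{eq:upper}
\end{align}

\subsection{Conclusion}
Let $T\in\mathcal T$, and expand $\tn{V_j-\kappa(1-\eps)T}^2\geq0$. We have $(1-\eps)\delta_{N,b_j}(\rho;T)=\delta_{N,b_j}(\trho;T)$. So \eqref{eq:second}, \eqref{eq:production}, and \eqref{eq:first} yield
\[
\tn{V_j}^2\geq\kappa\Big(2\,\mathrm{Re}\langle A_j,T\rangle_{\Lambda_N,\trho}-\|T\|^2_{\Lambda_N-c_0\mu,\,\trho}\Big).
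\]
Optimize entry by entry, and use $\Lambda_N^2/(\Lambda_N-c_0\mu)\geq\Lambda_N+c_0\mu$. This gives
\[
\tn{V_j}^2\geq\kappa\|A_j\|^2_{\Lambda_N,\trho}+\kappa c_0\|A_j\|^2_{\mu,\trho}.
\]
Comparing with \eqref{eq:upper}, we find that $\|A_j\|^2_{\mu,\trho}\leq C\eps$. By the Cauchy--Schwarz inequality, Lemma~\ref{lemm:means}(c), and $\Lambda_N\leq(N+1)\Lambda$,
\begin{align}
|\delta_{N,b_j}(\trho;T)|^2\leq C\eps\,\trace\big[\trho\,(T^\dagger T+TT^\dagger)\big]
\label{eq:defect}
\end{align}
whenever the right side is finite.

Take $T=b_j$, and write $x_j=\trace(\trho\,b_j^\dagger b_j)$. Then $(N-x_j)^2\leq C\eps(2x_j+1)$, so $x_j\to N$ as $\eps\to0$. By T1, every sequence $\eps\to0$ has a subsequence along which $\trho$ converges to a state $\rho_*$. Taking for $T$ the matrix units of the number basis in \eqref{eq:defect}, we get $(N+1)b_j\rho_*=N\rho_*b_j$ entrywise. That is, for occupation vectors $m,m'$,
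\[
(N+1)\sqrt{m_j+1}\,\langle m+e_j|\rho_*|m'\rangle=N\sqrt{m'_j}\,\langle m|\rho_*|m'-e_j\rangle .
\]
By induction, $\langle m|\rho_*|m'\rangle=0$ if $m_j>m'_j$ for some $j$. So $\rho_*$ is diagonal. Its diagonal is geometric with ratio $N/(N+1)$ in each mode, which means that $\rho_*=\omega$.

Thus the energy and the entropy of $\trho$ converge to those of $\omega$, and $D(\trho\|\omega)\to0$ by \eqref{eq:Dthermal}. Since $\sup J_\eps=J_\eps(\sigma)\leq\kappa D(\trho\|\omega)$, this completes the proof of Theorem~\ref{theo:chain}. \qed

\begin{thebibliography}{99}
\bibitem{MerhavShamai} N. Merhav and S. Shamai, Information rates subject to state masking, IEEE Trans. Inf. Theory \textbf{53}, 2254 (2007).
\bibitem{Costa} M. H. M. Costa, Writing on dirty paper, IEEE Trans. Inf. Theory \textbf{29}, 439 (1983).
\bibitem{PDB1} U. Pereg, C. Deppe, and H. Boche, Quantum channel state masking, arXiv:2006.05925.
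\bibitem{PDB2} U. Pereg, C. Deppe, and H. Boche, Classical state masking over a quantum channel, arXiv:2109.12647.
\bibitem{PeregDPC} U. Pereg, Bosonic dirty paper coding, arXiv:2101.00595.
\bibitem{EPnI} OpenAI, The entropy photon-number inequality, preprint (September 24, 2026), github.com/openai/math.
\bibitem{BCN} H. Boche, N. Cai, and J. N\"otzel, The classical-quantum channel with random state parameters known to the sender, arXiv:1506.06479.
\bibitem{GaoAdesso} Y. Gao and G. Adesso, Entanglement cost and classical capacity of multimode Gaussian states and channels, arXiv:2611.22915.
\bibitem{BeigiMehrabi} S. Beigi and H. Mehrabi, From qubit tensorization to Gaussian optimizers in bosonic systems, arXiv:2610.28902.
\bibitem{AndersonDuffin} W. N. Anderson and R. J. Duffin, Series and parallel addition of matrices, J. Math. Anal. Appl. \textbf{26}, 576 (1969).
\bibitem{KuboAndo} F. Kubo and T. Ando, Means of positive linear operators, Math. Ann. \textbf{246}, 205 (1980).
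\bibitem{Wehrl} A. Wehrl, General properties of entropy, Rev. Mod. Phys. \textbf{50}, 221 (1978).
\bibitem{GHG} V. Giovannetti, A. S. Holevo, and R. Garc\'ia-Patr\'on, A solution of Gaussian optimizer conjecture for quantum channels, Commun. Math. Phys. \textbf{334}, 1553 (2015).
\bibitem{HanVerdu} T. S. Han and S. Verd\'u, Approximation theory of output statistics, IEEE Trans. Inf. Theory \textbf{39}, 752 (1993).
\bibitem{Cuff} P. Cuff, Distributed channel synthesis, IEEE Trans. Inf. Theory \textbf{59}, 7071 (2013).
\bibitem{Holevo} A. S. Holevo, Coding theorems for quantum channels, arXiv:quant-ph/9809023.
\bibitem{HayashiNagaoka} M. Hayashi and H. Nagaoka, General formulas for capacity of classical-quantum channels, IEEE Trans. Inf. Theory \textbf{49}, 1753 (2003).
\bibitem{OhyaPetz} M. Ohya and D. Petz, \emph{Quantum Entropy and Its Use} (Springer, 1993).
\end{thebibliography}

\end{document}
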